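# On a sum rule for derivative tracking in the Gaussian mixed-effects model with system noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Gaussian mixed-effects model with integrated Ornstein–Uhlenbeck noise, Imamura, Masuda and Tajima obtained an efficient estimator when the visit times are given. We study how much can be gained for the derivative-tracking parameter $\alpha$ by choosing the times. Suppose that $N$ individuals are each measured at most $n$ times, and let $c^2$ and $\sigma^2$ be the diffusivity and the error variance. Using the critical Lieb–Thirring inequality, we prove a sum rule: under every prespecified design, the area under the Fisher information curve of $1/\alpha$ is at most $2Nnc^2/\sigma^2$. For visits at the quantiles of a continuous positive density, the area is asymptotic to $Nnc^2/(16\sigma^2)$ as $n\to\infty$, whatever the density. For polynomial covariates, $\alpha\ge1$, $c,\sigma\in[1/2,2]$ and $n$ above a fixed minimum, we characterize up to constants the minimax risk profiles that prespecified designs can attain. In that setting, not knowing $\alpha$ at the design stage costs a factor of exact order $\log n$. For $N\ge2$, two stages remove this factor, and no sequential design does better in order.

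## 1. Introduction

### 1.1. Setup and objective

We work with the integrated Ornstein–Uhlenbeck (IOU) model of [13],
$$
Y_{ij}=X_i(t_{ij})^\top\beta+Z_i(t_{ij})^\top b_i+W_i(t_{ij})+\epsilon_{ij},\qquad i\le N,\quad j\le n_i\le n,\quad t_{ij}\in[0,1].\tag{1.1}
$$
Its components are as follows.

- The covariates $X_i,Z_i$ are bounded, measurable and non-random, and $b_i\sim N_{p_b}(0,G)$.
- The system noise is $W_i(t)=\int_0^t\zeta_i(s)\,ds$, where $\zeta_i$ is the stationary solution of $d\zeta_i=-\alpha\zeta_i\,dt+\tau\,dw_i$ and $w_i$ is a standard Wiener process.
- The errors are $\epsilon_{ij}\sim N(0,\sigma^2)$. A time may be repeated, with a new error at each measurement.
- All the $b_i$, $\zeta_i$ and $\epsilon_{ij}$ are independent.

We put $c=\tau/\alpha$ and use the parameter $\theta=(\alpha,c,\sigma,\beta,G)$. An individual keeps its current slope for a time of order $1/\alpha$, which we call the tracking time.

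We distinguish three kinds of design.

- A *fixed* design selects all the times in advance, possibly at random.
- A *two-stage* design is fixed for the first $\lfloor N/2\rfloor$ individuals, and their responses determine the schedule of the others.
- A *sequential* design selects the next individual and time, or stops, as a measurable function of the previous responses and an independent random seed. The times need not be in chronological order. This class contains the other two.

In [8] the design is given and $n$ is bounded, and a local maximum-likelihood estimator is shown to be efficient at rate $\sqrt N$. The simulations there nevertheless show a nearly flat likelihood in $(\alpha,\tau)$. Since the estimator is already efficient, we ask what more visits, or better placed ones, can achieve.

Section 2 shows that a fixed design has a limited total amount of information to distribute over the possible values of $\alpha$. Section 3 shows that, for polynomial covariates and bounded ranges of $c$ and $\sigma$, this constraint and a pointwise ceiling are the only obstructions up to constants. Apart from the limit $1/16$, all the results are non-asymptotic.

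### 1.2. A brief review of related work

Computation for (1.1) is studied in [5]. The paper [7] extends the theory of [8] to non-Gaussian noise, still with given times and bounded $n$. Sampling times for an Ornstein–Uhlenbeck process observed without error are studied in [12, 15]. Asymptotic Fisher informations for scale parameters under equidistant noisy sampling are derived in [11], and [2] compares designs numerically for Matérn covariances with a nugget.

The closest design result known to us is that of Braess and Dette [1]. In nonlinear regression with independent responses, they mix locally optimal designs along a logarithmic grid. For one parameter, this guarantees an efficiency of the order of the reciprocal logarithmic length of the parameter interval. Our fixed designs borrow this mixing idea. Adaptive and fixed regression designs are compared in [3].

In those models, information is additive over design points. In (1.1) it depends on the whole configuration of visits. We control it by regarding the schedule as the potential of a Schrödinger operator and applying the endpoint Lieb–Thirring inequality, due to Weidl [14], in the sharp form of Hundertmark, Lieb and Thomas [6]. We are not aware of an earlier design bound obtained in this way.

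We also use the moment method of Kac, Murdock and Szegő [9], Le Cam's two-point argument [4], and a scale selection in the spirit of Lepski [10].

## 2. Information bounds

Let $\mathcal I_D(\alpha)$ be the Fisher information for $\log\alpha$ under a design $D$, with $(c,\sigma,\beta,G)$ held fixed. The information for $s=1/\alpha$ is $\alpha^2\mathcal I_D(\alpha)$. Hence $\int_0^\infty\mathcal I_D(\alpha)\,d\alpha$ is the area under the information curve of the tracking time.

**Theorem 2.1.** *Let $\nu=nc^2/\sigma^2$.*

1. *For every sequential design and every $\alpha>0$,*
$$\mathcal I_D(\alpha)\le N\min\left(\frac{2\nu}{\alpha},\frac{\nu^2}{\alpha^2}\right).$$
2. *For every fixed design,*
$$\int_0^\infty\mathcal I_D(\alpha)\,d\alpha\le2N\nu .$$
3. *Let $p$ be a continuous positive probability density on $[0,1]$ with distribution function $F$, and let $t_{ij}=F^{-1}(j/n)$ for $1\le j\le n$. As $n\to\infty$ with $p,c,\sigma,p_b$ fixed,*
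$$\frac1{N\nu}\int_0^\infty\mathcal I_D(\alpha)\,d\alpha\to\frac1{16},$$
*uniformly in $N$, $\beta$, $G$ and the covariates.*

Two remarks precede the proof.

**Remark 2.2** (Meaning of the sum rule). Integrating (1) over $[\sqrt\nu,\nu]$ gives $N\nu\log\nu$ for $\nu>1$, so (2) is a separate constraint. By (3), its order is right, and changing the visit density asymptotically moves information between values of $\alpha$ without changing the total.

**Remark 2.3** (Nuisance parameters). Treating the other parameters as unknown can only reduce the information. Thus (1) and (2) also bound the efficient information for $\log\alpha$, which determines the asymptotic variance in [8].

*Proof of Theorem 2.1.* Dividing the responses by $\sigma$, we may assume $\sigma=1$. Consider one individual with at most $n$ times $t_j$. For even $\varphi\ge0$, define, whenever the integrals converge,
$$
\mathsf A[\varphi]_{jl}=\frac1{2\pi}\int(e^{i\lambda t_j}-1)(e^{-i\lambda t_l}-1)\varphi(\lambda)\,d\lambda,\qquad
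\mathsf S[\varphi]_{jl}=\frac1{2\pi}\int e^{i\lambda(t_j-t_l)}\varphi(\lambda)\,d\lambda .
$$
Both matrices are nonnegative definite and increase with $\varphi$ in the matrix order $\preceq$. If $\varphi$ is integrable, write $\mathsf S[\varphi]_{jl}=k(t_j-t_l)$ and $r_j=k(t_j)$. Then
$$
\mathsf A[\varphi]-\mathsf S[\varphi]=k(0)\mathbf 1\mathbf 1^\top-\mathbf 1r^\top-r\mathbf 1^\top\preceq\frac{(k(0)\mathbf 1-r)(k(0)\mathbf 1-r)^\top}{k(0)} .\tag{2.1}
$$

The covariance matrix of $(W(t_j))_j$ is $H=H_\alpha=\mathsf A[f_\alpha]$, where, with a dot denoting $\alpha\partial_\alpha$,
$$
f_\alpha(\lambda)=\frac{c^2\alpha^2}{\lambda^2(\alpha^2+\lambda^2)},\qquad
\dot f_\alpha(\lambda)=\frac{2c^2\alpha^2}{(\alpha^2+\lambda^2)^2}.
$$
We have $0\le\dot f_\alpha\le2f_\alpha$ and $\dot H_{jj}=c^2\alpha^{-1}\{1-(1+\alpha t_j)e^{-\alpha t_j}\}$. Therefore
$$
0\preceq\dot H\preceq2H,\qquad \operatorname{tr}\dot H\le\nu/\alpha.\tag{2.2}
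$$
Put $U=\mathsf S[\dot f_\alpha]$, whose kernel is $k(t)=c^2(2\alpha)^{-1}(1+\alpha|t|)e^{-\alpha|t|}$. Finally, put
$$Q=ZGZ^\top+H+I,\qquad M=Q^{-1/2}\dot HQ^{-1/2}.$$
For deterministic times, the individual contributes $\mathcal I(\alpha)=\frac12\operatorname{tr}M^2$ to the information.

**Proof of (1).** Given the seed, the likelihood is the product of the successive conditional densities. It is therefore the Gaussian density evaluated at the realized design.

In this part, let $Q$ and $M$ denote the block-diagonal matrices for the whole realized sample, and put $z=Q^{-1/2}(Y-X\beta)$. By (2.2), for every realization,
$$0\preceq M\preceq\min(2,\nu/\alpha)I,\qquad\operatorname{tr}M\le N\nu/\alpha.$$

For $|u|\le1/4$, the function $f_\alpha+u\dot f_\alpha$ is nonnegative and defines another Gaussian system noise. Running the same design with that noise gives a probability density, whose logarithm is
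$$
\ell_u=-\tfrac12\log\det(I+uM)-\tfrac12z^\top(I+uM)^{-1}z
$$
up to terms free of $u$. The derivative $\ell_0'$ is the score for $\log\alpha$.

We may differentiate this density twice under the integral sign, because the dimension, the means, and the covariance matrices and their inverses are bounded over all realizations. The identity $E\ell_0'=0$ gives $E[z^\top Mz]=E\operatorname{tr}M$. The identity $E(\ell_0')^2=-E\ell_0''$ then gives
$$
\mathcal I_D(\alpha)=E[z^\top M^2z]-\tfrac12E\operatorname{tr}M^2\le\min(2,\nu/\alpha)\,E\operatorname{tr}M .
$$
This proves (1).

**Proof of (2).** By conditioning on the times and summing over individuals, it suffices to treat one deterministic schedule. Write $\#(A>x)$ for the number of eigenvalues of $A$ exceeding $x$.

We use the following result [6, Theorem 5]. If $\mu$ is a finite nonnegative measure on $\mathbb R$, then the negative eigenvalues $-E_m$ of the quadratic form $\int\psi'^2-\int\psi^2d\mu$ on $H^1(\mathbb R)\subset L^2(\mathbb R)$, counted with multiplicity, satisfy
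$$
\sum_m\sqrt{E_m}\le\tfrac12\mu(\mathbb R).\tag{2.3}
$$

Take $\mu=g\sum_j\delta_{t_j}$ with $g>0$, and let $O_\alpha=(e^{-\alpha|t_j-t_l|}/(2\alpha))_{j,l}$. For $\psi=\sum_jv_je^{-\alpha|\cdot-t_j|}/(2\alpha)$ we have
$$
\int(\psi'^2+\alpha^2\psi^2)-\int\psi^2d\mu=v^\top O_\alpha v-g|O_\alpha v|^2 .
$$
This is negative for every nonzero $v$ in the span of the eigenvectors of $O_\alpha$ with eigenvalues above $1/g$. The min-max principle gives the Birman–Schwinger bound
$$\#(O_\alpha>1/g)\le\#\{m:\sqrt{E_m}>\alpha\}.$$
By (2.3), it follows that $\int_0^\infty\#(O_\alpha>1/g)\,d\alpha\le gn/2$.

Since $\dot f_\alpha\le2c^2/(\alpha^2+\lambda^2)$, we have $U\preceq2c^2O_\alpha$. Taking $g=2c^2/x$ gives $\int_0^\infty\#(U>x)\,d\alpha\le\nu/x$. By (2.1), $\#(\dot H>x)\le\#(U>x)+1$. By (2.2), $\#(\dot H>x)=0$ for $\alpha\ge\nu/x$. Consequently
$$
\int_0^\infty\#(\dot H>x)\,d\alpha\le\frac{2\nu}x,\qquad x>0.\tag{2.4}
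$$

Next, $Q\succeq I+\dot H/2$, so
$$\dot H^{1/2}Q^{-1}\dot H^{1/2}\preceq\dot H(I+\dot H/2)^{-1}.$$
The left side has the same eigenvalues as $M$. Thus $\mathcal I(\alpha)\le\operatorname{tr}\phi(\dot H)$ with $\phi(x)=2x^2/(2+x)^2$. By (2.4),
$$
\int_0^\infty\mathcal I(\alpha)\,d\alpha\le\int_0^\infty\!\!\int_0^\infty\phi'(x)\,\#(\dot H>x)\,d\alpha\,dx\le2\nu\int_0^\infty\frac{8\,dx}{(2+x)^3}=2\nu .
$$

**Proof of (3).** Again one individual suffices. The constants below depend on $Z$ and $G$ only through $p_b$. The gaps between visits are at least $1/(n\max p)$, so
$$
\sup_t\sum_je^{-\alpha|t_j-t|/2}\lesssim1+n/\alpha.\tag{2.5}
$$

*Step 1: a trace estimate.* If $A\succeq0$ and $0\preceq C\preceq H_\alpha$, then
$$
\operatorname{tr}\{(I+A)^{-1}-(I+A+C)^{-1}\}\lesssim1+(n\alpha)^{1/3}.\tag{2.6}
$$
To see this, split $W(t)$ into $W(\lfloor mt\rfloor/m)$ and a remainder, whose variance is at most $c^2\alpha/(2m^2)$. This gives $H_\alpha\preceq C_1+C_2$ with $C_1,C_2\succeq0$, $\operatorname{rank}C_1\le m$ and $\operatorname{tr}C_2\le nc^2\alpha/m^2$. Adding $C_1$ to $I+A$ lowers the trace of the inverse by at most $m$, and then adding $C_2$ lowers it by at most $\operatorname{tr}C_2$. The choice $m=\lceil(n\alpha)^{1/3}\rceil$ proves (2.6).

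*Step 2: domination.* For $\alpha\le\sqrt n$, (2.2) and (2.6) give
$$\mathcal I(\alpha)\le\operatorname{tr}M\le2\operatorname{tr}\{I-(I+H)^{-1}\}\lesssim\sqrt n.$$

Now fix $a_0>0$, on which constants may depend, and let $\alpha\ge\alpha_0:=a_0\sqrt n$. Put $P=Q^{-1}$ and $w_j=1-e^{-\alpha_0t_j}$. Conditioning $W$ on $\zeta(0)$ shows that
$$H_\alpha\succeq H_{\alpha_0}\succeq c^2(2\alpha_0)^{-1}ww^\top.$$
Hence $w^\top Pw\le2\alpha_0/c^2$. Also $|\mathbf 1-w|^2\lesssim\sqrt n$ by (2.5), and so $\mathbf 1^\top P\mathbf 1\lesssim\sqrt n$.

For $\varphi=\dot f_\alpha$, the vector $r$ in (2.1) satisfies $|r|^2\lesssim\sqrt n/\alpha^2$. From (2.1) and (2.5) we obtain the Frobenius-norm bounds
$$
\|P^{1/2}(\dot H-U)P^{1/2}\|_F\lesssim\frac{\sqrt n}\alpha,\qquad\|U\|_F^2\lesssim\frac n{\alpha^2}\Big(1+\frac n\alpha\Big).\tag{2.7}
$$
Taking $a_0=1$ yields
$$
\mathcal I(\alpha)\lesssim n\alpha^{-2}+n^2\alpha^{-3},\qquad\alpha\ge\sqrt n.\tag{2.8}
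$$
Altogether, $n^{-1/2}\mathcal I(a\sqrt n)\lesssim\min(1,a^{-2})$ for all $a>0$.

*Step 3: the pointwise limit.* Fix $a>0$ and put $\alpha=a\sqrt n$. By (2.7) with $a_0=a$,
$$\mathcal I(\alpha)=\tfrac12\operatorname{tr}\{(PU)^2\}+o(\sqrt n).$$
The operator norm $\|U\|$ is bounded by (2.5).

For $\varepsilon>0$, put $V=\mathsf S[f_\alpha\lambda^2/(\lambda^2+\varepsilon^2n)]$. Since $f_\alpha\varepsilon^2n/(\lambda^2+\varepsilon^2n)\le f_{\varepsilon\sqrt n}$, we can write $Q=I+A+C$, where
$$A\succeq0,\qquad\operatorname{rank}(A-V)\le p_b+2,\qquad0\preceq C\preceq H_{\varepsilon\sqrt n}.$$
By (2.6), the trace norm of $P-(I+V)^{-1}$ is $O(1+\varepsilon^{1/3}\sqrt n)$, with a constant free of $\varepsilon$. Replacing $P$ by $(I+V)^{-1}$ therefore changes $n^{-1/2}\operatorname{tr}\{(PU)^2\}$ by $O(\varepsilon^{1/3})+o(1)$.

Both $U$ and $V$ have entries of the form $n^{-1/2}k(\sqrt n(t_j-t_l))$, with $k$ continuous and exponentially decaying. The Fourier transforms $\hat k$ are $\dot f_a$ and $f_a\lambda^2/(\lambda^2+\varepsilon^2)$, respectively. For any product of $m\ge2$ such matrices,
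$$
n^{-1/2}\operatorname{tr}(T_1\cdots T_m)\to\frac1{2\pi}\int_0^1p(t)^m\,dt\int\hat k_1\cdots\hat k_m\,d\lambda.\tag{2.9}
$$

Indeed, fix the first index in the trace at $j_1=\lceil nu\rceil$ with $0<u<1$. The measures $n^{-1/2}\sum_j\delta_{\sqrt n(t_j-t_{j_1})}$ have uniformly bounded mass on unit intervals, and they converge vaguely to $p(F^{-1}(u))$ times Lebesgue measure. Hence $\sqrt n\,(T_1\cdots T_m)_{j_1j_1}$ converges boundedly to
$$p(F^{-1}(u))^{m-1}(k_1*\cdots*k_m)(0).$$
Integration over $u$ gives (2.9).

For fixed $\varepsilon$, the norm $\|V\|$ is bounded, and $\operatorname{tr}U^2\lesssim\sqrt n$. We may thus approximate $1/(1+x)$ uniformly by polynomials on a compact interval and apply (2.9). Letting $\varepsilon\downarrow0$ afterwards, we find
$$
n^{-1/2}\mathcal I(a\sqrt n)\to\Phi(a):=\frac1{4\pi}\int_0^1\!\!\int_{\mathbb R}\left(\frac{p(t)\dot f_a(\lambda)}{1+p(t)f_a(\lambda)}\right)^2d\lambda\,dt .
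$$

*Step 4: the area.* By Step 2 and dominated convergence, $n^{-1}\int\mathcal I\,d\alpha\to\int\Phi\,da$. Substituting $\lambda=ax$ gives
$$
\begin{aligned}
\int_0^\infty\Phi\,da&=\frac1{4\pi}\int_0^1\!\!\int_{\mathbb R}\frac{4x^4}{(1+x^2)^2}\int_0^\infty\left(1+\frac{a^2x^2(1+x^2)}{c^2p(t)}\right)^{-2}a\,da\,dx\,dt\\
&=\frac{c^2}{2\pi}\int_0^1p(t)\,dt\int_{\mathbb R}\frac{x^2\,dx}{(1+x^2)^3}=\frac{c^2}{16}.
\end{aligned}
$$
This proves (3). ∎

## 3. Minimax risks

We now turn to estimation with all parameters unknown, under the following conditions.

- For a known integer $q\ge1$, the components of $X_i(t)$ and $Z_i(t)$ are polynomials of degree less than $q$, and $n\ge2q+4$. Baseline covariates with a random intercept and slope correspond to $q=2$.
- The parameter set $\Theta$ is given by $\alpha\ge1$ and $c,\sigma\in[1/2,2]$, with $\beta$ and $G\succeq0$ unrestricted.

In this section, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $q$ unless otherwise stated.

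We use the loss $L(\hat\alpha,\alpha)=\min\{1,\log^2(\hat\alpha/\alpha)\}$, allowing $\hat\alpha=\infty$. Put
$$
J_n(\alpha)=\min\left(\alpha,\ \frac n\alpha,\ \frac{n^2}{\alpha^2}\right),
$$
and define, for integers $k\ge0$,
$$
R_k(D)=\inf_{\hat\alpha}\sup_{\theta\in\Theta:\,2^k\le\alpha\le2^{k+1}}E_\theta L(\hat\alpha,\alpha),\qquad
\mathcal R(D)=\inf_{\hat\alpha}\sup_{\theta\in\Theta}NJ_n(\alpha)\,E_\theta L(\hat\alpha,\alpha).
$$
The sequence $(R_k(D))_k$ is the risk profile of $D$. In $\mathcal R(D)$, one estimator must serve all $\alpha\ge1$. We call $(r_k)_{k\ge0}$ an *allocation* if
$$
0\le r_k\le NJ_n(2^k)\quad\text{for all }k,\qquad\sum_{k\ge0}2^kr_k\le Nn.\tag{3.1}
$$

**Theorem 3.1.** *Under the above conditions, the following hold for every $N\ge1$.*

1. *For every $k\ge0$,*
$$\inf_{D\text{ sequential}}R_k(D)\asymp\inf_{D\text{ fixed}}R_k(D)\asymp\frac1{1+NJ_n(2^k)} .$$
2. *For every fixed design there is an allocation with $R_k(D)\gtrsim(1+r_k)^{-1}$ for all $k$. Conversely, for every allocation there is a fixed design with $R_k(D)\lesssim(1+r_k)^{-1}$ for all $k$.*
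3. *We have*
$$\inf_{D\text{ fixed}}\mathcal R(D)\asymp\log n .$$
*If $N\ge2$, then*
$$\inf_{D\text{ two-stage}}\mathcal R(D)\asymp\inf_{D\text{ sequential}}\mathcal R(D)\asymp1 .$$

We comment on the statement before proving it.

**Remark 3.2** (Comparison with the local theory). Since $J_n(\alpha)\le\alpha$, no number or placement of visits improves the rate $\sqrt N$ of [8] for $\alpha$ in a fixed dyadic interval. Larger values of $\alpha$ do benefit, with changes of regime at $\alpha=\sqrt n$ and $\alpha=n$. By (1), $\mathcal R(D)$ measures the loss relative to a designer who knows $\alpha$ within a factor of two. The factor $\log n$ in (3) persists however large $N$ is.

**Remark 3.3** (Equidistant visits). The schedules of Theorem 2.1(3) can lose much more than $\log n$. Combining (2.8) with (3.3) below at $2^k\asymp n$ gives $\mathcal R(D)\gtrsim\min(N,n)$, with a constant that also depends on $p$.

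**Remark 3.4** (Distinct times). The lower bounds allow repeated times, and our constructions use them. The theorem remains true if the times must be distinct and positive, as in [8].

Each schedule below is a union of arithmetic progressions of length $q+2$, and only differences of orders $q$ and $q+1$ along them are used. Replace each progression by a nearby one in $(0,1]$, so that all times are distinct. The differences still eliminate $\beta$ and $b_i$. As the perturbation vanishes, their joint law converges in total variation, uniformly over $\theta\in\Theta$ with $\alpha\le2n\sqrt N$. For $\alpha\ge n\sqrt N$ the upper bounds are trivial, since $NJ_n(\alpha)\le1$.

*Proof of Theorem 3.1.*

**Step 1: lower bounds.** Suppose that two parameters have $|\log(\alpha'/\alpha)|=\delta\le1$ and that their laws have total variation distance at most $1/2$. Since $L(\hat\alpha,\alpha)+L(\hat\alpha,\alpha')\ge\delta^2/4$, every estimator satisfies
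$$
\max\{E_\theta L(\hat\alpha,\alpha),\,E_{\theta'}L(\hat\alpha,\alpha')\}\ge\delta^2/16.\tag{3.2}
$$

Let $D$ be sequential. Fix $\beta$ and $G$, take $c=\sigma=1$, and put
$$A_k=\int_{2^k}^{2^{k+1}}\mathcal I_D(\alpha)\,\frac{d\alpha}\alpha.$$
Divide $[2^k,2^{k+1}]$ into $m=\lfloor\sqrt{A_k}\rfloor+1$ intervals of logarithmic length $\delta=(\log2)/m$. One of them, say $[\alpha,\alpha']$, contributes at most $A_k/m$ to the integral. By the Cauchy–Schwarz inequality, the densities of the data satisfy
$$
\|\sqrt{p_{\alpha'}}-\sqrt{p_\alpha}\|_2^2\le\frac\delta4\cdot\frac{A_k}m\le\frac14 .
$$
Their total variation distance is therefore at most $1/2$, and (3.2) gives
$$
R_k(D)\gtrsim(1+A_k)^{-1}.\tag{3.3}
$$

For a second bound, take $\alpha=2^k$ and $\alpha'=(1+\eta)\alpha$ with $\eta=(N\alpha)^{-1/2}$. Use $\tau=\alpha$ for both, so that both values of $c$ lie in $[1/2,1]$. By Girsanov's formula and the stationary initial laws, the Kullback–Leibler divergence between the laws of the full paths $(\zeta_i)_{i\le N}$ is
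$$
N\left\{\frac{\eta-\log(1+\eta)}2+\frac{\alpha\eta^2}4\right\}\le\frac{N(1+\alpha)\eta^2}4\le\frac12 .
$$
The data are a function of these paths and of independent variables whose law is the same under both parameters. Pinsker's inequality and (3.2) give $R_k(D)\gtrsim(N2^k)^{-1}$.

Theorem 2.1(1) gives $A_k\le2N\min(n2^{-k},n^24^{-k})$. Combining these estimates,
$$
R_k(D)\gtrsim\frac1{1+\min\{A_k,\,NJ_n(2^k)\}}.\tag{3.4}
$$
This proves the lower bound in (1). If $D$ is fixed, Theorem 2.1(2) gives $\sum_k2^kA_k\le2Nn$. Then $r_k=\min\{A_k/2,NJ_n(2^k)\}$ is an allocation, which proves the first half of (2).

For (3), note that $\mathcal R(D)\ge\frac14NJ_n(2^k)R_k(D)$ for every $k$. Taking $k=0$ gives $\mathcal R(D)\gtrsim1$ for every sequential design.

Now let $D$ be fixed and $n\ge256$; smaller $n$ are covered by the bound just obtained. There are $m\asymp\log n$ integers $k$ with $n^{1/2}\le2^k\le n^{3/4}$, and for each of them $J_n(2^k)=n2^{-k}\ge n^{1/4}$. By (3.1), one of them has $r_k\le NJ_n(2^k)/m$. Hence
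$$\mathcal R(D)\gtrsim(n^{-1/4}+m^{-1})^{-1}\gtrsim\log n.$$

**Step 2: blocks.** Put $h_k=2^{-k}/(q+1)$. A *block of level $k$* occupies a dyadic interval $[s,s+2^{-k}]\subset[0,1]$. It takes $2^{k+1}$ measurements at each of the $q+2$ times $s+lh_k$, $0\le l\le q+1$. Its cost is $2^k$ units, where one unit is $2q+4$ measurements.

Let $K$ be the largest even integer $K\ge0$ with $8(2q+4)2^K\le n$, or $K=0$ if there is none. Then $2^K\asymp n$ and $2^K\le n$.

Our schedules consist of $m_k\le2^k$ blocks of each level $k\le K$. Blocks of the same level occupy different intervals, and no measurement is shared between blocks. Such a schedule uses at most $n$ measurements whenever
$$
\sum_{k\le K}2^km_k\le8\cdot2^K.\tag{3.5}
$$
For $K=0$ this holds because there is at most one block.

Within a block, split the measurements at each time into two halves and average each half. For $r\in\{q,q+1\}$, let $\xi_r$ and $\xi_r'$ be the $r$th forward differences at $s$ of the two resulting sequences. The fixed and random effects cancel. Let $S_{r,k}$ be the average of $\xi_r\xi_r'/h_k$ over all the blocks of level $k$ in the sample, and let $B_k$ be the number of these blocks.

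Write $h=h_k$ and $x=\alpha h$. The increments of $W$ on the grid of step $h$, divided by $c\sqrt h$, have variance $1-(1-e^{-x})/x$. Their covariance at lag $l\ge1$ is $e^{-lx}(\cosh x-1)/x$. Summing the Fourier series, and writing $y=1-\cos\omega$, gives the spectral density
$$
F_x(y)=\frac{1-u(x)y}{1+v(x)y},\qquad u(x)=\frac{x^{-1}\sinh x-1}{\cosh x-1},\qquad v(x)=\frac1{\cosh x-1}.
$$
Here $0<u\le1/3$, so $0<F_x\le1$. Since the two halves have independent errors,
$$
E_\theta S_{r,k}=c^2g_r(\alpha h_k),\qquad g_r(x):=\frac1\pi\int_0^\pi(2y)^{r-1}F_x(y)\,d\omega.
$$

The covariance matrix of the increments of $W$ is at most $c^2hI$. The averaged errors are independent, with variance $\sigma^22^{-k}\lesssim h$. Different blocks of level $k$ use different increments and errors. For each $r$, the centered Gaussian vector of all the $\xi_r/\sqrt h$ and $\xi_r'/\sqrt h$ therefore has a covariance matrix of bounded operator norm.

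It follows that $S_{r,k}-E_\theta S_{r,k}$ is a linear combination of $2B_k$ independent centered $\chi_1^2$ variables, with coefficients $O(1/B_k)$. Thus
$$
E_\theta(S_{r,k}-E_\theta S_{r,k})^4\lesssim B_k^{-2}.\tag{3.6}
$$

**Step 3: estimation at one level.** The number $u(x)$ is the mean of $1/(2l+1)$ under weights proportional to $x^{2l}/(2l)!$, $l\ge1$. Hence
$$xu'(x)=\operatorname{cov}\big(2l,\,1/(2l+1)\big)<0.$$
Also $v'<0$, and $x^2u'(x)\to-1$ as $x\to\infty$. In particular, $g_q$ increases from $0$ to a limit $\gamma>0$.

Choose an integer $d=d(q)\ge1$ such that
$$
g_q\Big(\frac{2^d}{q+1}\Big)\ge\frac{3\gamma}4,\qquad g_q\Big(\frac{2^{1-d}}{q+1}\Big)\le\frac\gamma{64},\tag{3.7}
$$
and put $x_1=2^{-d}/(q+1)$.

The ratio $\rho=g_{q+1}/g_q\le4$ is the mean of $2y$ under the density on $[0,\pi]$ proportional to $y^{q-1}F_x(y)$. We have
$$
\partial_y\partial_x\log F_x=-\frac{u'}{(1-uy)^2}-\frac{v'}{(1+vy)^2}\ge-u'.
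$$
Therefore, with moments taken under that density,
$$\rho'(x)=\operatorname{cov}_x(2y,\partial_x\log F_x)\ge-2u'(x)\operatorname{var}_x(y).$$
The variance is continuous and positive on $[x_1,\infty]$, so $\rho'(x)\gtrsim x^{-2}$ for $x\ge x_1$. Consequently
$$
|\rho(x)-\rho(x')|\gtrsim|1/x-1/x'|,\qquad x,x'\in[x_1,\infty].\tag{3.8}
$$

Project $S_{q+1,k}/\max\{S_{q,k},g_q(x_1)/4\}$ onto $[\rho(x_1),\rho(\infty)]$, write the result as $\rho(\hat x)$, and put $\hat\alpha_k=\hat x/h_k$. If $x=\alpha h_k\ge x_1$, then $E_\theta S_{q,k}\ge g_q(x_1)/4$, and so
$$|\rho(\hat x)-\rho(x)|\lesssim\sum_{r=q}^{q+1}|S_{r,k}-E_\theta S_{r,k}|.$$
Moreover, $L(\hat\alpha_k,\alpha)\le4(x/\hat x-1)^2$. By (3.6) and (3.8),
$$
E_\theta L(\hat\alpha_k,\alpha)\lesssim\frac{(\alpha h_k)^2}{B_k}\qquad\text{whenever }\alpha h_k\ge x_1.\tag{3.9}
$$

**Step 4: attaining an allocation.** Given an allocation, assign to every individual
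$$m_k=\min\left\{2^k,\ 1+\Big\lfloor\frac{2^Kr_k}{Nn}\Big\rfloor\right\}$$
blocks of level $k$, for each $k\le K$. By (3.1), the cost is at most $3\cdot2^K$, so (3.5) holds. Since $r_k\le N2^k$, we have $B_k=Nm_k\gtrsim1+r_k$.

For $k\le K$, (3.9) gives $R_k(D)\lesssim(1+r_k)^{-1}$. For $k>K$ we use $\hat\alpha_K$, which gives
$$R_k(D)\lesssim\min\{1,\,4^k/(Nn^2)\}\lesssim(1+r_k)^{-1}.$$
This completes (2). The upper bound in (1) follows by taking $r_k=NJ_n(2^k)$ and setting all other terms equal to zero.

**Step 5: selecting the level.** Put
$$k_\alpha=\min(K,\lfloor\log_2\alpha\rfloor),\qquad j_k=\min(2^k,2^{K-k}).$$
If $0\le k\le K$ and $|k-k_\alpha|\le d$, then $\alpha h_k\ge x_1$ and
$$
\frac1{j_{k_\alpha}}\lesssim\frac{(\alpha h_k)^2}{j_k}\lesssim\frac1{J_n(\alpha)}.\tag{3.10}
$$
Indeed, the middle term has order $\max(1/\alpha,\alpha/n)$ if $\alpha<2^{K+1}$, and order $\alpha^2/n^2$ otherwise.

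Call level $k$ *high* if $S_{q,k}>\gamma/8$, and *low* otherwise. Start at level $K/2$. If it is high, increase $k$ until a low level or $K$ is reached. If it is low, decrease $k$ until a high level or $0$ is reached. Let $\hat k$ be the final level.

Say that level $k$ *errs* if it is low with $k\le k_\alpha-d$, or high with $k\ge k_\alpha+d$. By (3.7), $E_\theta S_{q,k}\ge3\gamma/16$ in the first range and $E_\theta S_{q,k}\le\gamma/16$ in the second. By (3.6), level $k$ errs with probability $O(B_k^{-2})$.

Let $\Lambda$ be the smallest interval of integers containing $K/2$ and all $k\in[0,K]$ with $|k-k_\alpha|\le d$. Suppose that no level in $\Lambda$ errs. An upward search then starts below $k_\alpha+d$ and stops no later than $\min(K,k_\alpha+d)$. It stops either at $K\ge k_\alpha$ or at a low level, which must exceed $k_\alpha-d$. The downward case is symmetric, so in both cases $|\hat k-k_\alpha|\le d$.

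On $\Lambda$, the numbers $j_k$ are powers of two, each occurring at most twice, and none is smaller than $2^{-d}j_{k_\alpha}$. Thus $\sum_{k\in\Lambda}j_k^{-1}\lesssim j_{k_\alpha}^{-1}$. If $B_k^2\ge wj_k$ for all $k\le K$ and some $w>0$, then (3.10) gives
$$
P_\theta(|\hat k-k_\alpha|>d)\lesssim\frac1{wJ_n(\alpha)}.\tag{3.11}
$$

**Step 6: the upper bounds in (3).** For the fixed design, give every individual $m_k=\lceil j_k/(K+1)\rceil$ blocks of level $k$. Since $2^kj_k\le2^K$, the cost is at most $3\cdot2^K$. With $w=N/(K+1)$, we have $B_k^2\ge B_k\ge wj_k$. By (3.9)–(3.11),
$$
E_\theta L(\hat\alpha_{\hat k},\alpha)\le P_\theta(|\hat k-k_\alpha|>d)+\sum_{\substack{0\le k\le K\\|k-k_\alpha|\le d}}E_\theta L(\hat\alpha_k,\alpha)\lesssim\frac{K+1}{NJ_n(\alpha)} .
$$
Hence $\mathcal R(D)\lesssim\log n$.

For the two-stage design, give each of the first $\lfloor N/2\rfloor$ individuals $m_k=\lceil\sqrt{j_k}\rceil$ blocks of level $k$. The cost is at most
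$$2\sum_{k\le K}2^{(K+k)/2}<7\cdot2^K.$$
Compute $\hat k$ from these individuals. Then (3.11) holds with $w=\lfloor N/2\rfloor$.

Give every remaining individual $j_{\hat k}$ blocks of level $\hat k$, at cost at most $2^K$, and compute $\hat\alpha_{\hat k}$ from the new data alone. Conditionally on the first stage, (3.9) and (3.10) bound its risk by a constant times $1/(NJ_n(\alpha))$ on the event $|\hat k-k_\alpha|\le d$. By (3.11), the complementary event contributes at most the same order. Hence $\mathcal R(D)\lesssim1$. ∎

## 4. Discussion

A schedule fixed in advance has a total information about the tracking time of order at most $Nnc^2/\sigma^2$. Under the conditions of Section 3, it can distribute this total in any way allowed by the ceiling $NJ_n$, up to constants. Each dyadic scale of $\alpha$ between $\sqrt n$ and $n$ needs a fixed fraction of the total to reach its ceiling, which explains the factor $\log n$. A first stage locates the relevant scale at much smaller cost.

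Several questions remain. The best constant in the sum rule lies between $1/16$ and $2$, and we have not determined it. Theorem 3.1 gives orders rather than exact constants, and its upper bounds use polynomial covariates. Our estimators are of moment type, and we do not know whether the maximum-likelihood estimator attains the same bounds uniformly over $\alpha\ge1$.
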